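# Minimax Rates for Deconvolution with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate signal can be identified from noisy observations without any model for the noise, provided that the noise splits into two independent blocks and the blocks of the signal are suitably dependent. We determine how accurately the law of a bounded signal can then be estimated. We grade signals by a modulus of dependence, and show that the resulting classes exhaust the compact families satisfying the usual identifiability condition. For moduli above a fixed multiple of the logarithm, we find the minimax rate up to constants, both in Wasserstein distance and for Sobolev densities. The Wasserstein rate is $(\log\log n/\log n)^{2/3}$ for slowly growing moduli and $(\log\log n/\log n)^{1/2}$ for linear ones, and it can be arbitrarily slow beyond that. On none of these classes is the known-noise rate attainable. The optimal rates are achieved by an estimator that runs in polynomial time in every fixed dimension.

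## 1. Introduction

Learning a distribution from corrupted samples is a basic problem in unsupervised learning. Often neither clean samples nor samples of the noise are available, and all that is known is that the noise is independent across groups of coordinates while the signal is not. This assumption underlies factor analysis, errors-in-variables models and self-supervised image denoising (Batson and Royer, 2019).

When the noise law is known, the problem is classical deconvolution (Fan, 1991). Meister (2007) showed that a compactly supported density of smoothness $\beta$ can be estimated with $L^2$ error $(\log\log n/\log n)^{\beta}$, even if the characteristic function of the noise is known only near the origin. Wu and Yang (2020) obtained the Wasserstein rate $\log\log n/\log n$ for bounded signals on the line under Gaussian noise. Unknown noise has mostly been studied with repeated measurements (Kotlarski, 1967; Li and Vuong, 1998; Capitao-Miniconi et al., 2024).

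Gassiat, Le Corff and Lehéricy (2022) proved that two independent noise blocks suffice for identifiability, under a mild dependence condition recalled as (H) below. They also stated that Meister's rate holds uniformly over closed classes of compactly supported signals satisfying (H) (Theorem 6 in the arXiv version). Building on that work, Capitao-Miniconi, Gassiat and Lehéricy (2023) gave Wasserstein bounds close to $1/\log n$. Both estimators minimise a contrast over a class of analytic functions and have no running-time guarantee. An erratum to the first paper has since appeared (Gassiat et al., 2025). We have not had access to its text, so we claim no priority for noticing that the original bound needs amending. None of these rate results is used here.

To our knowledge, the minimax rate under (H), and its dependence on the strength of (H), have not been determined. This paper determines them for bounded signals. Our contributions are the following.

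- We quantify (H) by a modulus $\psi$. Every compact family satisfying (H) has such a modulus.
- We prove matching upper and lower bounds in terms of $\psi$, for the Wasserstein distance and for the $L^2$ error of a density. All iterated logarithms are sharp.
- We show that unknown noise has a price. The exponent of $\log n$ falls to at most two thirds of its known-noise value, and smoothness beyond order three brings no gain.
- We give a rate-optimal estimator that uses $n^{O(1)}$ arithmetic operations.

Several ingredients come from earlier work. The noise-free ratio (3) is the basis of the identifiability proof of Gassiat et al. (2022). Discarding and then imputing the contaminated cumulants is the analogue, at all orders, of diagonal deletion and imputation in heteroskedastic PCA (Cai et al., 2021; Zhang et al., 2022). Condition (H) is a form of the no-common-zero condition in blind channel identification (Xu et al., 1995). Our modulus and the $\bar\partial$-correction in Lemma 1 are modelled on Hörmander (1967). The lower bounds use moment matching under Gaussian noise, as in Wu and Yang (2020).

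Section 2 describes the model, Section 3 the estimator, and Section 4 the rates. Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $W_1$ for the Wasserstein distance. The transform of a measure $\mu$ is $\int e^{i\zeta\cdot x}\mu(dx)$. For a power series $g$, $[z^k]g$ is a coefficient and $[g]_N$ is the truncation at total degree $N$. Throughout, $n$ is large and
$$m=\log n/\log\log n.$$
Positive constants $c,C$ may depend on the fixed parameters $d,\sigma,\nu,A,\psi,\beta,L$ introduced below, unless stated otherwise.

## 2. Model Specification

Let $d=d_1+d_2$ with $d_1,d_2\ge1$, and split vectors into blocks as $x=(x^{(1)},x^{(2)})$. Fix $\sigma>0$.

**Definition 1 (Unknown-noise model).** We observe $n$ independent copies of
$$Y=X+\varepsilon,$$
where $X\sim P$ takes values in $\mathbb B$ and is independent of $\varepsilon\sim Q$. The law $Q$ is an unknown member of the class $\mathcal Q$ of laws under which $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$ are independent, $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^2\le\sigma^2$.

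Let $\Phi(s,t)$ be the transform of $P$, an entire function on $\mathbb C^{d_1}\times\mathbb C^{d_2}$. The condition of Gassiat et al. (2022) is:

> **(H)** None of the functions $\Phi(z,\cdot)$, $z\in\mathbb C^{d_1}$, and $\Phi(\cdot,z)$, $z\in\mathbb C^{d_2}$, is identically zero.

It excludes, in particular, signals that themselves contain a summand with independent blocks. To quantify it, fix $0<\nu\le 1/(16\sqrt{d(1+\sigma^2)})$, let $I_j=[-\nu,\nu]^{d_j}$, and set
$$D_1(z)=\max_{t\in I_2}|\Phi(z,t)|,\qquad D_2(z)=\max_{s\in I_1}|\Phi(s,z)|.$$

**Definition 2 (Modulus of dependence).** A *modulus* is a continuous nondecreasing function $\psi:[0,\infty)\to[1,\infty)$, constant on $[0,1]$, such that $\psi(r)/r$ is monotone on $[1,\infty)$. It is *sublinear* if this ratio is nonincreasing, and *superlinear* otherwise. For fixed $A\ge1$, let $\mathcal P(\psi)$ be the set of laws on $\mathbb B$ with
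$$D_j(z)\ge\exp\{-\psi(|z|)-A|\operatorname{Im}z|\}\qquad\text{for all }z\in\mathbb C^{d_j},\ j=1,2.\tag{1}$$
For $\beta>0$, let $\mathcal P(\psi,\beta,L)$ be the subset on which $\int_{\mathbb R^d}|\Phi(\zeta)|^2(1+|\zeta|^2)^\beta d\zeta\le L^2$. We write $f$ for the density of such a law.

For example, suppose that $P$ has finitely many atoms, which are distinct in each block. Then (1) holds with constant $\psi$, by linear independence of exponentials. A $C^\infty$ density, in contrast, needs $\psi$ to grow faster than the logarithm. The next result shows that the scale of classes is exhaustive.

**Proposition 1.**

(a) Each $\mathcal P(\psi)$ is weakly compact, and its members satisfy (H).

(b) Every weakly compact family of laws on $\mathbb B$ satisfying (H) is contained in some $\mathcal P(\psi)$.

Two quantities govern the difficulty of estimation: a radius $r_n$ and a variance resolution $v_n$. For sublinear $\psi$, put
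$$\ell_n=\log\Big(e+\frac m{\psi(m)}\Big),\qquad \lambda_n=\frac m{\ell_n},\qquad r_n=m,\qquad v_n=\frac{\psi(\lambda_n)}{\lambda_n^2}.$$
For superlinear $\psi$, put
$$r_n=\max\{r\in[1,m]:\psi(r)\le m\log(em/r)\},\qquad v_n=1/r_n.$$
In both cases $r_n\to\infty$, $v_n\to0$ and $v_n\ge r_n^{-2}$. The critical frequency is
$$T_n=\min\{v_n^{-1/2},\,r_n^{2/3}\}.\tag{2}$$

## 3. Estimation Procedure

Let $\Phi_Y$ be the characteristic function of $Y$. On $I=I_1\times I_2$, the noise cancels from the ratio
$$\Psi(s,t)=\frac{\Phi_Y(s,t)}{\Phi_Y(s,0)\Phi_Y(0,t)}=\frac{\Phi(s,t)}{\Phi(s,0)\Phi(0,t)}.\tag{3}$$
We extend $\Psi$ to complex arguments by the last expression. The series $\log\Psi$ contains exactly the cumulants of $X$ that involve both blocks. The task is to restore the within-block cumulants.

Suppose first that $\Psi$ is known. Fix $\theta\in\mathbb B$ and define
$$\Gamma_0(z)=\Psi(z\theta),\qquad \Gamma_1(z)=\Psi(z\theta^{(1)},\cdot),\qquad \Gamma_2(z)=\Psi(\cdot,z\theta^{(2)}).$$
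Here $\Gamma_1$ takes values in $L^2(I_2)$ and $\Gamma_2$ in $L^2(I_1)$, each with the uniform probability measure. We have
$$\Gamma_1=\frac{F_1}{\phi_1},\qquad F_1(z)=\frac{\Phi(z\theta^{(1)},\cdot)}{\Phi(0,\cdot)},\qquad \phi_1(z)=\Phi(z\theta^{(1)},0),$$
and symmetrically $\Gamma_2=F_2/\phi_2$. By (H), $F_j$ has no zeros, so the poles of $\Gamma_j$ are the zeros of $\phi_j$. If $q$ is entire of exponential type, $q(0)=1$, and $q\Gamma_j$ has neither poles nor zeros, then $q(z)=e^{cz}\phi_j(z)$ for some $c\in\mathbb C$. This recovers the marginal up to a shift.

Data reveal only about $m$ Taylor coefficients of $\Gamma_j$ to the accuracy needed. The following lemma says what survives of the argument.

**Lemma 1.** Let $F,G$ be entire functions with values in a complex Hilbert space, whose $k$th Taylor coefficients have norm at most $4/k!$. Suppose that $F(0)=G(0)$ is a unit vector, and that $G=gF+O(z^{N+1})$ at the origin for a scalar analytic germ $g$. Suppose also that $\|F\|,\|G\|\ge\delta$ on $|z|\le r$, where
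$$1\le r\le e^{-8}N,\qquad \delta\ge(r/N)^{N/8}.\tag{4}$$
Then there is an analytic function $u(z)=\sum_{k\ge1}u_kz^k$ on $|z|<r$ such that
$$\log g=u+O(z^{N+1}),\qquad \Big|\operatorname{Re}u-\log\frac{\|G\|}{\|F\|}\Big|\le1,\qquad |u_k|\le14\,r\,(2/r)^k.$$

We now define the estimator. Set
$$N=\lfloor c_1m\rfloor,\quad K=\lfloor c_2\log n\rfloor,\quad r=\lfloor c_3r_n\rfloor,\quad \delta=\tfrac14e^{-C_0(\psi(r)+r)}.$$
The constants $c_1,c_2$ come from Lemma 2 and $C_0$ from Lemma 3, both in Appendix B, and $c_3$ is small enough for (4).

Given a polynomial estimate $\hat\Gamma_j$, call a polynomial $q=\sum_{k\le N}q_kz^k$ *feasible* if it satisfies, together with $\hat G=[q\hat\Gamma_j]_N$:

- **(F1)** $q_0=1$, each $i^{-k}q_k$ is real, and $|q_k|\le1/k!$;
- **(F2)** $\|[z^k]\hat G\|\le3/k!$ for all $k$;
- **(F3)** $\|\hat G(z)\|\ge2\delta$ for all complex $z$ with $|z|\le r$;
- **(F4)** $\frac12e^{-C_0\psi(l)}\le\|\hat G(x)\|\le3$ for all $x\in[-l,l]$ and $l=1,\dots,r$.

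Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $\mathbb B$ and equal to 1 on $\frac12\mathbb B$. For a signed measure $\mu$, let $\|\mu\|_*$ be the supremum of $|\int\varphi\,d\mu|$ over 1-Lipschitz $\varphi$ supported in $2\mathbb B$. A 1-Lipschitz function on $\mathbb B$ that vanishes at the origin extends to such a $\varphi$. Hence $\|P-P'\|_*=W_1(P,P')$ for laws on $\mathbb B$.

**Algorithm 1 (Cumulant completion).**

1. Split $I$ into $\lceil n^{1/4}\rceil^d$ equal cubes. On each, estimate $\Phi_Y$ by the empirical characteristic function at the centre. Substitute into (3) to get $\tilde\Psi$.
2. For each $k=2,\dots,N$ and each $\theta\in\Theta_k=d^{-1/2}\{0,\frac1k,\dots,1\}^d$:
   - Using $\tilde\Psi$ in place of $\Psi$, interpolate $\Gamma_0,\Gamma_1,\Gamma_2$ at the nodes $l\nu/K$, $0\le l\le K$. Reset the constant terms to 1, and call the resulting polynomials $\hat\Gamma_j$.
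   - Find feasible polynomials $q^{(1)},q^{(2)}$ for $\hat\Gamma_1,\hat\Gamma_2$.
   - Record $[z^k]\log(\hat\Gamma_0q^{(1)}q^{(2)})$.
3. Interpolate the values recorded on $\Theta_k$ by a polynomial of degree at most $k$ in each variable. Let $\hat\Lambda_k$ be its homogeneous part of degree $k$.
4. With $\bar Y$ the sample mean, set $\hat\Phi=\big[\exp\{i\bar Y\cdot\zeta+\sum_{k=2}^N\hat\Lambda_k(\zeta)\}\big]_N$. Let $\hat g$ be the real part of the inverse transform of $\chi(\zeta/T_n)\hat\Phi(\zeta)$.
5. Return a law $\hat P$ on $\mathbb B$ minimising $\|\hat P-\hat g\|_*$ to within $1/T_n$. For density estimation, return the projection $\hat f$ of $\hat g$ onto the $L^2$ ball of radius $L$.

If a step fails, return the point mass at the origin and $\hat f=0$.

To assess the cost, fix $d$ and count arithmetic operations and evaluations of $\psi$, $\chi$ and elementary functions. The main step is the search for $q$. Its existence is a sentence with $N$ existential and two universal real variables. The sentence involves $O(N)$ polynomial inequalities of degree $O(N)$, formed from the Gram matrix of the coefficients of $\hat\Gamma_j$.

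By Renegar (1992, Theorem 1.1), a sentence with two quantifier blocks of sizes $n_1,n_2$ and $S$ polynomials of degree at most $D$ can be decided in $(SD)^{O(n_1n_2)}$ operations and evaluations of its Boolean formula. Here this is $N^{O(N)}=n^{O(1)}$, because $N\log N\le c_1\log n$.

Bisection then locates a feasible $q$ to accuracy $N^{-5N}$ in each coefficient. Since $|q|\ge1/3$ on $|z|\le1/2$, this rounding changes the recorded values by $O(2^NN^{-5N})$, which does not affect the bounds below. Step 2 involves $O(N^{d+1})$ directions. The last two steps reduce to quadrature and a linear programme on a grid of mesh $1/n$. The total cost is therefore $n^{O(1)}$.

## 4. Theoretical Guarantees

We first bound the risk of Algorithm 1, and then show that no estimator improves on it.

**Theorem 1.** For every modulus $\psi$, all $\beta,L>0$ and all large $n$,
$$\sup_{P\in\mathcal P(\psi),\,Q\in\mathcal Q}\mathbb E\,W_1(\hat P,P)\le \frac C{T_n},\qquad \sup_{P\in\mathcal P(\psi,\beta,L),\,Q\in\mathcal Q}\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\le C\,(T_n^{-\beta}+v_n).$$

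**Theorem 2.** Let $\beta>0$. There are $A_0,L_0$, depending only on $d,\nu,\beta$, such that the following holds. If $\psi(r)\ge A_0\log(er)$ for $r\ge1$ and $L\ge L_0$, then for all large $n$,
$$\inf_{\check P}\sup_{P\in\mathcal P(\psi),\,Q\in\mathcal Q}\mathbb E\,W_1(\check P,P)\ge \frac c{T_n},\qquad \inf_{\check f}\sup_{P\in\mathcal P(\psi,\beta,L),\,Q\in\mathcal Q}\big(\mathbb E\|\check f-f\|_2^2\big)^{1/2}\ge c\,(T_n^{-\beta}+v_n).$$
The infima range over all estimators. The bounds remain valid if all $d$ noise coordinates are required to be independent.

Each term in the rate has a concrete origin.

- **Variance.** A variance of order $v_n$ can be moved between signal and noise without detection. This damps the transform of the signal, so a slowly growing $\psi$ limits the amount.
- **Skewness.** A third cumulant of order $m^{-2}$ can also be moved. On the real axis this changes essentially only the phase of the transform, so even a logarithmic modulus cannot prevent it. This is the source of the exponent $2/3$.
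- **Saturation.** An error $v_n$ in the variance already changes the transform by order $v_n$ at frequency one. Smoothness cannot remove this term.

For the standard scale of moduli, the rates are explicit.

**Corollary 1.** Let $\psi$ be, on $[1,\infty)$, a sufficiently large multiple of a function in the first column. Then the minimax $W_1$ risk over $\mathcal P(\psi)$ has the order in the last column. For $L\ge L_0$, the minimax $L^2$ error over $\mathcal P(\psi,\beta,L)$ has order $T_n^{-\beta}+v_n$.

| $\psi(r)$ | $v_n$ | $1/T_n$ |
|---|---|---|
| $\log(er)$ | $(\log m)^3/m^2$ | $m^{-2/3}$ |
| $r^\gamma$, $0<\gamma<2/3$ | $(\log m/m)^{2-\gamma}$ | $m^{-2/3}$ |
| $r^\gamma$, $2/3\le\gamma<1$ | $(\log m/m)^{2-\gamma}$ | $(\log m/m)^{1-\gamma/2}$ |
| $r$ | $1/m$ | $m^{-1/2}$ |
| $r^\gamma$, $\gamma>1$ | $(\log n)^{-1/\gamma}$ | $(\log n)^{-1/(2\gamma)}$ |

Moreover, for any sequence $\epsilon_n\to0$, there is a compact class satisfying (H) on which both minimax risks eventually exceed $\epsilon_n$.

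Since $T_n\le m^{2/3}$ for every modulus, the known-noise rates $m^{-1}$ and $m^{-\beta}$ fail on every class covered by Theorem 2. The two signals in each lower bound have the same mean, so this is not an effect of translation. Faster rates remain possible in structured submodels, such as repeated measurements.

## 5. Conclusion

We have determined the minimax rates for deconvolving a bounded signal from unknown noise with two independent blocks, and have attained them in polynomial time. The rates are set by how much variance and skewness can pass unnoticed from the noise to the signal.

Several questions remain. First, the estimator uses $\psi$, and we have not treated adaptation to it. Second, the lower bound does not cover moduli below $A_0\log(er)$. Third, we have not considered unbounded signals or growing dimension. Finally, the running-time guarantee is theoretical. A practical version would need a simpler replacement for the decision procedure in Step 2.

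## Appendix A. Technical Proofs

### A.1. Proof of Proposition 1

An entire function that vanishes on a real cube vanishes identically. So (H) holds exactly when $D_1$ and $D_2$ are everywhere positive. Weak convergence of laws on $\mathbb B$ implies locally uniform convergence of their transforms, so $D_j(z)$ is jointly continuous in $(P,z)$. This proves (a).

For (b), let $\mu_k>0$ be the minimum of $D_j(z)$ over the family, over $j$, and over $|z|\le k$. Choose a continuous nondecreasing $\psi_0\ge1$ with $\psi_0(k)\ge\log(1/\mu_{k+1})$ for all integers $k\ge1$. Set $\psi(r)=r\psi_0(r)$ for $r\ge1$. ∎

### A.2. Proof of Lemma 1

The norms of $F$, $F'$ and $G$ are at most $4e^{|z|}$, and $\delta\le1$. The entire function $W=G\otimes F-F\otimes G$ vanishes to order $N+1$ at the origin. By the Schwarz lemma on the disc of radius $N$,
$$\|W(z)\|\le32e^{2N}(|z|/N)^{N+1}.$$

Take the inner product to be linear in its first argument. On $|z|\le r$, put $a_0=\langle G,F\rangle/\|F\|^2$ and $E=G-a_0F$. Since $E\perp F$, we have $\|W\|=\sqrt2\|E\|\|F\|$. Direct differentiation gives $\bar\partial a_0=\langle E,F'\rangle/\|F\|^2$. Hence
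$$\|E\|\le23\delta^{-1}e^{2N}(|z|/N)^{N+1},\qquad |\bar\partial a_0|\le92\delta^{-3}e^{2N+r}(|z|/N)^{N+1}.$$

In particular, $h=z^{-N-1}\bar\partial a_0$ is bounded. Its Cauchy transform
$$\mathcal Ch(z)=\frac1\pi\int_{|\xi|<r}\frac{h(\xi)}{z-\xi}\,d\mathrm{Area}(\xi)$$
is continuous, is bounded by $2r\sup|h|$, and satisfies $\bar\partial\mathcal Ch=h$ on the disc in the sense of distributions. By Weyl's lemma, $a=a_0-z^{N+1}\mathcal Ch$ is analytic on $|z|<r$. Also $a=g+O(z^{N+1})$, because the same holds for $a_0$.

Combining the estimates gives
$$\|G-aF\|\le800\,r\,\delta^{-3}e^{2N+2r}(r/N)^{N+1}\le\delta/2.$$
The last step uses $(r/N)^{N/2}\le\delta^4$, $(r/N)^{N/2}\le e^{-4N}$ and $1600re^{2r}\le e^{2N}$, all of which follow from (4). Therefore $|a|\,\|F\|/\|G\|\in[\frac12,\frac32]$. So $a$ has no zeros, $a(0)=1$, and $u=\log a$ has the first two stated properties.

On the circle $|z|=r/2$ we have
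$$\operatorname{Re}u\le1+\log(4e^{r/2}/\|F\|),$$
and the right side is nonnegative. The function $\log\|F\|$ is subharmonic and vanishes at the origin, so its mean on the circle is nonnegative. Thus the mean of $(\operatorname{Re}u)_+$ is at most $3+r/2$. Since $\operatorname{Re}u$ has mean zero, the mean of $|\operatorname{Re}u|$ is at most $6+r$. Taking Fourier coefficients gives $|u_k|(r/2)^k\le2(6+r)\le14r$. ∎

### A.3. Proof of Theorem 1

**Step 1: condition (4).** A small $c_3$ gives $r\le e^{-8}N$ and $N/r\ge em/r_n$. If $\psi$ is sublinear, then $\psi(r)\le\psi(1)r\le c_3\psi(1)m$. If $\psi$ is superlinear, then
$$\psi(r)\le c_3\psi(r_n)\le c_3m\log(em/r_n).$$
In either case $\log(1/\delta)\le\frac N8\log(N/r)$ when $c_3$ is small enough.

We work on the event of Lemma 2. Its complement has probability $O(n^{-1/2})$ and both losses are bounded, so its contribution is negligible.

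**Step 2: feasibility.** Fix $\theta$ and $j\in\{1,2\}$, and drop the index $j$. For $q$ satisfying (F1), let $G=[q\Gamma]_N$. By Lemma 2, the coefficients of $G$ and $\hat G$ differ by at most $eN^{-5N}$. Hence
$$\|G-\hat G\|\le N^{-N}\le\delta/2\qquad\text{on }|z|\le r.$$

Take $q=[\phi]_N$, which satisfies (F1). Then $G=[F]_N$, and by Lemma 3,
$$\|F-G\|\le2e^N(r/N)^{N+1}\le\delta/2\qquad\text{on }|z|\le r.$$
Lemma 3 also gives $\|F\|\ge4\delta$ on this disc, and $e^{-C_0\psi(l)}\le\|F\|\le2$ on $[-l,l]$. Since $4\delta\le e^{-C_0\psi(l)}$ for $l\le r$, conditions (F2)–(F4) follow. So a feasible polynomial exists.

**Step 3: accuracy of any feasible polynomial.** Let $q$ be feasible. Then $\|[z^k]G\|\le4/k!$ and $\|G\|\ge\delta$ on $|z|\le r$. Also $G=(q/\phi)F+O(z^{N+1})$. Lemma 1 gives
$$[z^k]\log(q/\phi)=u_k\quad(k\le N),\qquad |u_k|\le14r(2/r)^k\quad(k\ge1).\tag{5}$$

We claim that
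$$|u_2|\le Cv_n.\tag{6}$$
For superlinear $\psi$ this is contained in (5). Let $\psi$ be sublinear, so that $r\asymp m$. By (F1), $u_2$ is real. Lemmas 1 and 3, (F4), and the inequality $\psi(\lceil x\rceil)\le2\psi(x)$ give
$$|\operatorname{Re}u(x)|\le C\psi(|x|)\le C\psi(\lambda_n)(1+|x|/\lambda_n)\qquad\text{for real }|x|<r.$$

Put $J=\lceil3\ell_n\rceil$. On $|x|\le r/4$, the terms of $u$ of degree above $J$ sum to at most
$$14r2^{-J}\le14me^{-2\ell_n}\le14\psi(m)/\ell_n\le14\psi(\lambda_n).$$
Hence $\Pi(y)=\sum_{k=1}^J\operatorname{Re}(u_k)(ry/4)^k$ satisfies $|\Pi(y)|\le C\psi(\lambda_n)(1+J|y|)$ on $[-1,1]$.

Let $V(y)$ be the Chebyshev polynomial of degree $2J+1$ divided by $(2J+1)y$. It is even, $|V(0)|=1$, and $|V(y)|\le\min\{1,1/(J|y|)\}$ on $[-1,1]$. So $V\Pi$ has degree at most $3J$ and is bounded by $C\psi(\lambda_n)$ on $[-1,1]$. Its coefficient of $y^2$ is $\pm u_2r^2/16$. Applying Bernstein's inequality twice to the trigonometric polynomial $(V\Pi)(\sin\vartheta)$ gives $|u_2|r^2\le CJ^2\psi(\lambda_n)$. This is (6).

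**Step 4: combining directions.** We have $\Phi(z\theta)=\Gamma_0\phi_1\phi_2$. The function $|\Gamma_0|$ is bounded below on $|z|\le1/2$. Apply Cauchy's estimate to $\log(1+[\hat\Gamma_0-\Gamma_0]_N/\Gamma_0)$ on this disc. It shows that, for $k\le N$, the $k$th coefficients of $\log\hat\Gamma_0$ and $\log\Gamma_0$ differ by $O(2^kN^{-5N})$.

By (5) and (6), the value recorded at $\theta\in\Theta_k$ is therefore within $Cr(2/r)^k$ of $[z^k]\log\Phi(z\theta)$. For $k=2$ it is within $Cv_n$.

The target is a homogeneous polynomial of degree $k$ in $\theta$, so interpolation reproduces it. The univariate Lagrange polynomials for the nodes $l/(k\sqrt d)$ have coefficient $\ell^1$ norms summing to at most
$$\sum_{l=0}^k\frac{(2k\sqrt d)^k}{l!\,(k-l)!}\le(4e\sqrt d)^k.$$
Define
$$U=i\bar Y\cdot\zeta+\sum_{k=2}^N\hat\Lambda_k-[\log\Phi]_N.$$
Then, for some $C_1\ge1$, its homogeneous parts satisfy on $\mathbb C^d$
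$$|U_1(\zeta)|\le n^{-1/4}|\zeta|,\qquad |U_2(\zeta)|\le Cv_n|\zeta|^2,\qquad |U_k(\zeta)|\le r(C_1|\zeta|/r)^k\quad(k\ge1).$$
Write $T=T_n$. Since $T/r\to0$, (2) gives
$$|U(\zeta)|\le C\big(n^{-1/4}|\zeta|+v_n|\zeta|^2+r_n^{-2}|\zeta|^3\big)\le C\qquad\text{for }|\zeta|\le2T.\tag{7}$$

By construction, $\hat\Phi=[\Phi e^U]_N$. On the complex ball of radius $r/(2C_1)$ we have $|\Phi e^U|\le e^{2r}$. Cauchy's estimate on complex lines yields
$$|\hat\Phi-\Phi e^U|\le2e^{2r}(2C_1T/r)^{N+1}\le e^{-N}\qquad\text{for }|\zeta|\le T.\tag{8}$$

**Step 5: Wasserstein loss.** Let $\mathcal K$ be the function with transform $\chi(\xi)e^{U(T\xi)}$. By (7) and Cauchy's estimates, the derivatives of this transform up to order $d+2$ are bounded by $C$. Hence $|\mathcal K(x)|\le C(1+|x|)^{-d-2}$, and $\int\mathcal K=1$.

With $\mathcal K_T(x)=T^d\mathcal K(Tx)$, it follows that
$$\|P*\operatorname{Re}\mathcal K_T-P\|_*\le T^{-1}\int|x||\mathcal K(x)|\,dx\le C/T.$$
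By (8), $\hat g$ differs from $P*\operatorname{Re}\mathcal K_T$ by at most $CT^de^{-N}$ uniformly. Thus $\|\hat g-P\|_*\le C/T$, and
$$W_1(\hat P,P)\le2\|\hat g-P\|_*+1/T\le C/T.$$

**Step 6: density loss.** By (7) and (8), for real $\zeta$,
$$|\chi(\zeta/T)\hat\Phi-\Phi|\le|\Phi|\,\mathbf 1_{|\zeta|>T/2}+\big(C|\Phi||U|+e^{-N}\big)\mathbf 1_{|\zeta|\le T}.$$
Each of the three terms in (7) has the form $b|\zeta|^k$ with $b\le v_n$ and $bT^k\le1$. On $|\zeta|\le T$,
$$b|\zeta|^k(1+|\zeta|^2)^{-\beta/2}\le b\max\{1,T^{k-\beta}\}\le v_n+T^{-\beta}.$$
Plancherel's identity and the Sobolev bound give $\|\hat g-f\|_2\le C(v_n+T^{-\beta})$. Since $\|f\|_2\le L$, the projection does not increase the error. ∎

### A.4. Proof of Theorem 2

Put
$$M=2\lceil2m\rceil,\qquad \kappa=1/200,\qquad h=\kappa/M,\qquad w(z)=\sin^M(hz).\tag{9}$$
Then $4m\le M\le5m$, and $w$ is the transform of a real signed measure on $[-\kappa,\kappa]$. Take a system $(a_1,a_2,b_1,b_2,\omega)$ from Lemma 4. In this proof a hat denotes a transform. The constants in Steps 1 and 2 depend only on $d,\nu,\beta$.

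**Step 1: two signals.** Let $S_j$ be a smooth probability density on $\mathbb R^{d_j}$, supported in the ball of radius $0.6$ and positive on the closed ball of radius $0.5$. Let $\varphi_0$ be a smooth even probability density on $\mathbb R^{d_1}$, supported in the ball of radius $0.3$. For $\alpha\in[0,1]$, put $Z(x)=\alpha\sin(\omega x_1)\varphi_0(x)$. Then $\int Z=0$ and $\|\hat Z\|_1\le C$.

Fix an integer $k_0>2d+\beta+2$. Choose a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ whose vectors are nonzero in both blocks, scaled so that $k_0\sum_j|\xi_j|\le0.3$. For $\zeta=(s,t)$, set
$$R(s,t)=\sum_{k\le d_1}\sum_{l\le d_2}(is_k)^l(it_l)^k,\qquad B(\zeta)=R(\zeta)\prod_{j=1}^d\Big(\frac{\sin(\xi_j\cdot\zeta)}{\xi_j\cdot\zeta}\Big)^{k_0}.$$
Then $B$ is the transform of a real function supported in $0.3\,\mathbb B$. Moreover $(1+|\zeta|)^{1+\beta}B\in L^1\cap L^2$ and $B(s,0)=B(0,t)=0$.

For $\iota=1,2$, define
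$$\Phi_\iota(s,t)=\big\{a_\iota(s_1)\hat S_1(s)+\eta\,b_\iota(s_1)\hat Z(s)\big\}\hat S_2(t)+\eta\big\{b_\iota(s_1)+it_1w(s_1)\big\}B(s,t).$$

The functions $b_\iota\hat Z$ and $(b_\iota+it_1w)B$ have bounded $L^1$ norms. Their inverse transforms are therefore bounded by $C$. They are also real and supported in balls of radius $0.4$. On the corresponding balls, the densities with transforms $a_\iota\hat S_1$ and $\hat S_2$ are at least $c$.

Since $\Phi_\iota(0)=1$, a small constant $\eta$ makes $\Phi_\iota$ the transform of a law $P_\iota$ with a density $f_\iota$. Its support lies in $\mathbb B$, because $0.7^2+0.6^2<1$. If $\alpha\le\omega^{-\beta}$, its Sobolev norm is at most a constant $L_0$.

**Step 2: the signals satisfy (1).** For $|z|\le1/2$ we have $D_j(z)\ge2-e^{1/2}\ge e^{-2}$, which suffices when $A_0\ge2$. Let $|z|\ge1/2$. We have
$$\Phi_\iota(s,t)-\Phi_\iota(s,0)\Phi_\iota(0,t)=\eta\{b_\iota(s_1)+it_1w(s_1)\}B(s,t).\tag{10}$$
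Set block $j$ equal to $z$, and let the other block range over its real cube. The left side is then at most $2D_j(z)$ in modulus.

We bound each of the $d+2$ factors on the right from below, outside a subset of the cube of relative volume at most $1/(d+3)$. We use the following consequence of compactness: outside such a subset, a polynomial of degree at most $d$ has modulus at least $c$ times its largest coefficient.

- The coefficients of $R$, as a polynomial in the real block, include every coordinate of $z$ up to a unimodular factor. So $|R|\ge c$.
- We have $|\sin(\xi_l\cdot\zeta)|\ge|\sin\operatorname{Re}(\xi_l\cdot\zeta)|$, and $\xi_l$ is nonzero in the real block. So each of the $d$ factors in the product is at least $c(1+|z|)^{-k_0}$.
- If $j=1$, the factor in braces is linear in $t_1$. By Lemma 4(iii), it is at least $c\exp\{-\psi(|z|)/2-|\operatorname{Im}z|\}$.
- If $j=2$, that factor is $b_\iota(s_1)+iz_1w(s_1)$, with $\frac12\le|b_\iota(s_1)|\le2$. It is at least $1/4$ unless $|z_1w(s_1)|\in[\frac14,4]$. On $(0,\nu]$, the derivative of $\log w$ is at least $M/(2\nu)$. So the exceptional set has relative volume $O(1/M)$.

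Some point of the cube avoids all the exceptional sets. Hence
$$D_j(z)\ge c(1+|z|)^{-dk_0}\exp\{-\psi(|z|)/2-|\operatorname{Im}z|\}.$$
This implies (1) when $A_0$ is large enough.

**Step 3: the signals cannot be distinguished.** Put $\tau^2=\sigma^2/(2d)$. Let the noise law $Q_\iota$ have transform $a_{3-\iota}(s_1)e^{-\tau^2|\zeta|^2/2}$. Its coordinates are independent, and it belongs to $\mathcal Q$ for large $n$.

The observation has law $\mu_\iota*\mathcal N(0,\tau^2I)$, where $\mu_\iota$ is supported in $2\mathbb B$ and has transform $\Phi_\iota a_{3-\iota}$. In $\Phi_1a_2-\Phi_2a_1$, the terms containing $\hat S_1$ cancel. The remaining terms are multiples of $b_1a_2-b_2a_1$ or of $w$, both of which are $O(s_1^M)$.

Thus $\mu_1$ and $\mu_2$ have the same moments of all degrees below $M$. In particular, $P_1$ and $P_2$ have the same mean. By Lemma 5, the total variation distance between the two laws of the sample tends to zero.

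**Step 4: the signals are separated.** Let $e_1$ be the first coordinate vector. We have $|\hat Z(\omega e_1)|=\alpha(\frac12+o(1))$, while $\hat S_1(\omega e_1)$ decays faster than any power of $\omega$. By Lemma 4(iv),
$$|\Phi_1(\omega e_1)-\Phi_2(\omega e_1)|\ge c\alpha\qquad\text{for }\alpha\in\{1,\omega^{-\beta}\}.$$
For real $\zeta$, the difference $|\Phi_1(\zeta)-\Phi_2(\zeta)|$ is at most $|\zeta|W_1(P_1,P_2)$, and also at most $C\|f_1-f_2\|_2$. Therefore:

- $\alpha=1$ gives $W_1(P_1,P_2)\ge c/\omega$.
- $\alpha=\omega^{-\beta}$ gives $\|f_1-f_2\|_2\ge c\omega^{-\beta}$.
- $\alpha=0$ and $\zeta=e_1$, with the first system of Lemma 4, give $\|f_1-f_2\|_2\ge cv_n$.

Le Cam's two-point inequality turns each separation into a lower bound on the risk. By Lemma 4 and (2), we may choose $\omega\asymp T_n$. ∎

### A.5. Proof of Corollary 1

For the logarithmic modulus and for $\gamma<1$, we have $\ell_n\asymp\log m$. For $\gamma=1$, we have $\ell_n\asymp1$. For $\gamma>1$, we have $r_n^\gamma\asymp m\log m\asymp\log n$. Substitution gives the table.

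For superlinear $\psi$ we have $\psi(r_n)\le m\log(em)$. A rapidly growing $\psi$ therefore makes $r_n$ diverge as slowly as desired. The last assertion follows from Theorem 2 and Proposition 1(a). ∎

## Appendix B. Technical Lemmas

**Lemma 2.** There are $c_1,c_2>0$ such that, with probability $1-O(n^{-1/2})$, we have $|\bar Y-\mathbb EX|\le n^{-1/4}$ and
$$\|[z^k](\hat\Gamma_j-\Gamma_j)\|\le N^{-5N}\qquad\text{for all }\theta\in\mathbb B,\ j\in\{0,1,2\},\ k\le N.$$

*Proof.* The first claim is Chebyshev's inequality. Since $\mathbb E|Y|^2\le1+\sigma^2$, the function $\Phi_Y$ is $C$-Lipschitz and $|\Phi_Y|\ge1/2$ on $I$. Hoeffding's inequality at the cube centres gives $\sup_I|\tilde\Psi-\Psi|\le Cn^{-1/4}$ with the stated probability.

For $|z|\le1/2$, each of $\phi_1(z)$, $\phi_2(z)$ and $\Phi(z\theta)$ is within $e^{1/2}-1<2/3$ of 1. So the $\Gamma_j$ are analytic and bounded by $C$ there. By Hermite's remainder formula, exact interpolation at $K+1$ nodes in $[0,1/16]$ has error at most $C(3/7)^K$ on $|z|\le1/8$.

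On that disc, the moduli of the Lagrange polynomials sum to at most $(2e/\nu)^K$. For small $c_2$, the total error is therefore at most $n^{-c}$. The $k$th coefficient has error at most $8^kn^{-c}$. This is below $N^{-5N}$ for $k\le N$ when $c_1$ is small. ∎

**Lemma 3.** There is $C_0$ such that, for all $P\in\mathcal P(\psi)$, $\theta\in\mathbb B$ and $j\in\{1,2\}$,
$$\|[z^k]F_j\|\le\frac2{k!},\qquad e^{-C_0(\psi(|z|)+|\operatorname{Im}z|)}\le\|F_j(z)\|\le2e^{|\operatorname{Im}z|}.$$

*Proof.* Take $j=1$. On $I_2$ we have $\frac12\le|\Phi(0,t)|\le1$, which gives the upper bounds.

Put $D=D_1(z\theta^{(1)})$ and $y=|\operatorname{Im}z|$, so that $D\le e^y$. The map $t\mapsto\Phi(z\theta^{(1)},t)$ is $e^y$-Lipschitz. Its modulus is therefore at least $D/2$ on a subset of $I_2$ of relative volume at least $c(De^{-y})^d$. Thus $\|F_1(z)\|\ge cD(De^{-y})^{d/2}$. Now use (1) and $\psi\ge1$. ∎

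**Lemma 4.** With the notation (9), there are systems $(a_1,a_2,b_1,b_2,\omega)$ with the following properties.

(i) Each $a_\iota$ is the transform of a centred law on $[-0.1,0.1]$ with variance $o(1)$. Each $b_\iota$ is the transform of a real signed measure on the same interval.

(ii) We have $b_1a_2-b_2a_1=O(z^M)$ at the origin. Also $|b_\iota|\le2$ on $\mathbb R$ and $|b_\iota|\ge\frac12$ on $[-\nu,\nu]$.

(iii) For all $z\in\mathbb C$, $\ \max\{|b_\iota(z)|,|w(z)|\}\ge\frac12\exp\{-\psi(|z|)/2-|\operatorname{Im}z|\}$.

(iv) We have $|b_1(\omega)-b_2(\omega)|\ge c$.

One system has $\omega=v_n^{-1/2}$ and $|a_1(1)-a_2(1)|\ge cv_n$. If $\psi$ is sublinear, a second system has $\omega=M^{2/3}$.

*Proof.* We always take $b_2=1$. In the first system, $a_2=1$ and $a_1=b_1=a$, so (ii) follows from (i).

*First system, superlinear $\psi$.* Let
$$J=\lfloor r_n\rfloor,\qquad H=h\lceil M/r_n\rceil\in[\kappa/r_n,\,2\kappa/r_n],\qquad a(z)=\cos^J(Hz).$$
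The law is supported in $[-2\kappa,2\kappa]$ and has variance $JH^2\asymp v_n$. For real $|x|\le v_n^{-1/2}$ we have $0\le a(x)\le e^{-cv_nx^2}$. This gives (iv) and the bound at $x=1$.

For (iii), let $\rho\le|z|$ be the distance from $z$ to $(\pi/h)\mathbb Z$. The function $|a|$ has period $\pi/h$. If $\rho\le1/(2H)$, then
$$|a(z)|\ge e^{-JH^2\rho^2}\ge e^{-\kappa|z|}\ge e^{-\psi(|z|)/2}.$$
Otherwise $|\sin hz|\ge2h\rho/\pi\ge r_n/(2\pi M)$ and $|z|\ge r_n/(4\kappa)$.

We have $\psi(r_n)\ge m\log(em/r_n)$. This follows from continuity if $r_n<m$, and from $\psi(m)\ge m$ if $r_n=m$. Superlinearity then gives
$$-\log|w(z)|\le M\log\frac{2\pi M}{r_n}\le20\,\psi(r_n)\le80\kappa\,\psi(|z|)\le\frac{\psi(|z|)}2.$$

*First system, sublinear $\psi$.* Let $c_*=\kappa/(1+e\psi(1))$ and
$$J=\lceil\lambda_n\rceil,\qquad H=\kappa/\lambda_n,\qquad p=c_*\psi(\lambda_n)/J,\qquad a(z)=(1-p+p\cos Hz)^J.$$
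Since $e^{\ell_n}\psi(m)/m\le1+e\psi(1)$, we have $p\le\kappa\ell_ne^{-\ell_n}$, and so $pe^{\ell_n/2}\le\kappa$. The law is supported in $[-2\kappa,2\kappa]$ and has variance $JpH^2\asymp v_n$. Again $0\le a(x)\le e^{-cv_nx^2}$ for real $|x|\le v_n^{-1/2}$, because $v_n^{-1/2}\le\lambda_n$.

For (iii), write $z=x+iy$, and suppose first that $|y|\le m/(2\kappa)$. Then $H|y|\le\ell_n/2$. The identity $|1-\cos Hz|=(1-\cos Hx)+(\cosh Hy-1)$ shows that $p|1-\cos Hz|\le1/2$. It follows that
$$-\log|a(z)|\le2Jp\,|1-\cos Hz|\le4c_*\psi(\lambda_n)\min\{1,|x|/\lambda_n\}+2JH|y|\,pe^{\ell_n/2}.$$
By sublinearity, this is at most $\psi(|z|)/2+|y|$. If instead $|y|>m/(2\kappa)$, then $|\sin hz|\ge h|y|\ge1/10$. Hence $|w(z)|\ge10^{-5m}\ge e^{-|y|}$.

*Second system.* Let $p=1/64$ and $\xi(z)=p(1-e^{-ihz})$. Define
$$a_2(z)=e^{ipMhz}(1-\xi)^M,\qquad a_1(z)=a_2(-z),\qquad b_1(z)=a_1(z)e^{-ipMhz}\sum_{k<M}\binom{M+k-1}k\xi^k.$$
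Thus $a_1$ and $a_2$ are the transforms of a centred, scaled binomial law and its reflection. Their variance is at most $\kappa^2/M$, and all supports lie in $[-2\kappa,2\kappa]$.

The sum in $b_1$ is a truncation of the series for $(1-\xi)^{-M}$, whose coefficients are at most $2^{M+k}$. In the strip $|\operatorname{Im}z|\le1/h$ we have $|\xi|\le1/16$. So, in this strip,
$$b_1=(a_1/a_2)(1+\Delta),\qquad |\Delta|\le2\cdot3^{-M},\qquad \Delta=O(z^M).$$
Since $|a_1/a_2|=1$ on $\mathbb R$, (ii) follows.

In the strip, $|(\log(a_1/a_2))'|\le\kappa$, so $|b_1(z)|\ge\frac12e^{-\kappa|\operatorname{Im}z|}$. Outside the strip, $|w|\ge(\sinh1)^M\ge1$. This proves (iii).

Finally, only odd cumulants contribute to $\log(a_1/a_2)$. At $\omega=M^{2/3}$,
$$\log\frac{a_1(\omega)}{a_2(\omega)}=-\frac i3\,p(1-p)(1-2p)\kappa^3+O(M^{-2/3}),$$
which proves (iv). ∎

**Lemma 5.** Fix $\tau>0$. Let $\mu_1,\mu_2$ be laws on $2\mathbb B$ with equal moments of all degrees below $M\ge4m$. For large $n$, the total variation distance between $\mu_1*\mathcal N(0,\tau^2I)$ and $\mu_2*\mathcal N(0,\tau^2I)$ is at most $n^{-3/2}$.

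*Proof.* Let $\mathcal L_1,\mathcal L_2$ be the densities of the two mixtures relative to $\mathcal N(0,\tau^2I)$, and put $\mu=\mu_1-\mu_2$. Under that Gaussian law,
$$\mathbb E(\mathcal L_1-\mathcal L_2)^2=\iint e^{x\cdot x'/\tau^2}\mu(dx)\,\mu(dx')\le4\sum_{k\ge M}\frac{(4/\tau^2)^k}{k!}\le n^{-4+o(1)}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## References

Batson, J., Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *Proceedings of ICML*.

Cai, C., Li, G., Chi, Y., Poor, H. V., Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics* 49, 944–967.

Capitao-Miniconi, J., Gassiat, É., Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Capitao-Miniconi, J., Gassiat, É., Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

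Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Gassiat, É., Le Corff, S., Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323. arXiv:2006.14226.

Gassiat, É., Le Corff, S., Lehéricy, L. (2025). Erratum: Deconvolution with unknown noise distribution is possible for multivariate signals. HAL preprint hal-04928354.

Hörmander, L. (1967). Generators for some rings of analytic functions. *Bulletin of the American Mathematical Society* 73, 943–949.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Li, T., Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65, 139–165.

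Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16, 63–76.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13, 255–299.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Xu, G., Liu, H., Tong, L., Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

Zhang, A. R., Cai, T. T., Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics* 50, 53–80.
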